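# ON LEARNING WITH A CONCURRENT VERIFIER: A ONE-PASS PROOF OF THE MARGIN BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *concurrent verifier* (CV) corrects the predictions of a machine learning model so that they obey given requirements. A recent paper bounds the generalization error of the corrected model when a requirement couples $n$ input-output pairs. Its proof combines McDiarmid's inequality, symmetrization, scalar contraction, and two applications of a vector contraction lemma, which in turn rests on the sharp Khintchine inequality. We prove the bound with one supermartingale. Its drift is controlled by one short lemma, in which $2n$ random signs choose between two hypotheses by majority vote. The only result we quote is Hoeffding's lemma. The argument makes the complexity term smaller by a factor of $\sqrt2$, and it also gives the same paper's improved bound for requirements that determine labels.

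## 1 INTRODUCTION

Predictions often have to be acceptable as a group. A classifier that assigns tasks, for instance, may be required to leave no task uncovered. A concurrent verifier (Nishino et al., 2022) enforces a requirement by replacing unacceptable outputs with acceptable ones. This changes the hypothesis class, so the generalization guarantees of the original model must be re-examined.

Anonymous (n.d.), hereafter *the source paper*, does so for arbitrary requirements on $n$ pairs. Its Theorem 8.2 bounds the error of the corrected model by the Rademacher complexity of the original scores. The coefficient is of order $K\sqrt n$ for $K$ labels, although the verifier chooses among up to $K^n$ labelings. We regard this as the main theorem, since it is the most general margin bound in that paper and has the most demanding proof.

That proof passes through several intermediate function classes, using a general comparison inequality for each passage. This paper compares the loss directly with the scores, one example at a time. Our contributions are the following.

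**Requirements over multiple samples:** We prove the main theorem, under the same assumptions, with $4K\sqrt n$ in place of $4K\sqrt{2n}$. The proof uses no ghost sample, no contraction lemma, and no Khintchine inequality (§5).

**Requirements that determine labels:** Inserting one indicator function into the proof gives Theorem 6.1 of the source paper, which was proved there by a separate argument (§6).

For completeness, Appendix C proves the two remaining theorems of the source paper in a few lines each.

## 2 RELATED WORK

Margin bounds based on Rademacher complexity go back to Koltchinskii & Panchenko (2002) and Bartlett & Mendelson (2002). The usual proof has three stages: concentration (McDiarmid, 1989), symmetrization, and contraction. Cortes et al. (2016) carried out this program for structured prediction, and Nishino et al. (2022) and the source paper adapted their argument to a CV.

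The closest earlier technique is the vector contraction inequality of Maurer (2016) and Cortes et al. (2016). The shortest proof of the main theorem that we can assemble from the literature keeps the three stages and applies this inequality once, to the whole margin loss. Written out, it needs McDiarmid's martingale, a ghost sample, a second induction over the sample for contraction, and Khintchine's inequality for arbitrary real coefficients. The fourth-moment version of Khintchine's inequality then suffices for the source's constant, and the sharp version (Szarek, 1976) gives ours. Our proof keeps only the martingale pass and needs only a bound on the central binomial coefficient.

The ingredients have precedents. Comparing two hypotheses in the presence of an arbitrary offset is the method of Meir & Zhang (2003), also used by Maurer (2016). Splitting the offset in halves is a one-example form of the triangle inequality step of symmetrization. Potentials that replace future examples by random signs come from online learning (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012), and Lemma 2 of Rakhlin & Sridharan (2015) uses a multi-class potential similar to ours. The correlation between a majority and one voter is a textbook calculation (O'Donnell, 2014), and it plays the role that Khintchine's inequality plays in earlier proofs. Comparisons in convex order have also been used to avoid symmetrization for centered scalar multipliers (Khribch & Chérief-Abdellatif, 2026). What we add is the direct comparison in Lemma A.1 and its use to merge the three stages.

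## 3 PRELIMINARIES

Write $[K]=\{1,\dots,K\}$. Let $\mathcal D$ be a distribution on $\mathcal X\times[K]$, and let $\mathcal H$ be a nonempty class of scoring functions $h:\mathcal X\times[K]\to\mathbb R$. As usual, the suprema that occur are assumed measurable. For $\rho>0$, the margin loss
$$\Phi_\rho(t):=\min(1,\max(0,1-t/\rho))$$
is non-increasing and $1/\rho$-Lipschitz.

**Rademacher complexity:** The letter $\sigma$ always denotes independent uniform signs, independent of the data. In every expectation we average over the signs first. The remaining integrands are then bounded below, so all expectations are defined.

**Definition 3.1.** Let $\Pi_1(\mathcal H):=\{x\mapsto h(x,k):h\in\mathcal H,\ k\in[K]\}$. For $x_1,\dots,x_N$ drawn i.i.d. from the input marginal of $\mathcal D$, let
$$\mathcal R_N(\Pi_1(\mathcal H)):=\frac1N\,\mathbb E\sup_{f\in\Pi_1(\mathcal H)}\sum_{i=1}^N\sigma_if(x_i).$$

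The factor $1/N$ is missing from the source's Definition 3.1 but present in its proofs. Including it gives the stronger statements.

**Hoeffding's lemma** (Hoeffding, 1963)**:** If a random variable $X$ takes values in an interval of length one, then $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2/8}$ for all real $s$.

## 4 CONCURRENT VERIFIER

We recall the setting of the source paper. An example is a tuple $z=(\mathbf x,\mathbf y)\sim\mathcal D^n$ of $n$ pairs. A *requirement* is a function $c:\mathcal X^n\times[K]^n\to\{0,1\}$. We call $\mathbf y$ *feasible* for $\mathbf x$ if $c(\mathbf x,\mathbf y)=1$, and every $\mathbf x$ is assumed to have a feasible labeling. The scores before and after verification are
$$h^n(\mathbf x,\mathbf y):=\frac1n\sum_{j=1}^nh(x_j,y_j),\qquad 
h^n_c(\mathbf x,\mathbf y):=\begin{cases}h^n(\mathbf x,\mathbf y)&\text{if }c(\mathbf x,\mathbf y)=1,\\ C&\text{otherwise,}\end{cases}$$
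where $C<\inf h^n$. The prediction $h^n_c(\mathbf x)$ is a maximizer of $h^n_c(\mathbf x,\cdot)$, and hence is feasible. Its loss $L(h^n_c(\mathbf x),\mathbf y)$ is the fraction of incorrect labels.

For a sample $S=(z_1,\dots,z_m)$ of independent examples, the margin and the empirical margin loss are
$$\rho_{h_c^n}(z):=h^n_c(\mathbf x,\mathbf y)-\max_{\mathbf y'\ne\mathbf y}h^n_c(\mathbf x,\mathbf y'),\qquad 
\hat L_{S,\rho}(h^n_c):=\frac1m\sum_{i=1}^m\Phi_\rho(\rho_{h^n_c}(z_i)).$$

**Theorem 4.1** (Theorem 8.2 of the source paper)**.** *Fix a requirement $c$, a margin $\rho>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathbb E_{z\sim\mathcal D^n}[L(h^n_c(\mathbf x),\mathbf y)]\le\hat L_{S,\rho}(h^n_c)+\frac{4K\sqrt{2n}}{\rho}\mathcal R_{mn}(\Pi_1(\mathcal H))+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

## 5 VERIFYING REQUIREMENTS OVER MULTIPLE SAMPLES

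Since Rademacher complexity is nonnegative, the following theorem implies Theorem 4.1.

**Theorem 5.1.** *Fix a requirement $c$, a margin $\rho>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathbb E_{z\sim\mathcal D^n}[L(h^n_c(\mathbf x),\mathbf y)]\le\hat L_{S,\rho}(h^n_c)+\frac{4K\sqrt{n}}{\rho}\mathcal R_{mn}(\Pi_1(\mathcal H))+\sqrt{\frac{\log\frac1\delta}{2m}}.\tag{1}$$

Appendix A contains the proof. It starts from a sum of $m$ randomly signed score tables, whose expected supremum over $\mathcal H$ is controlled by $\mathcal R_{mn}$. As each example is revealed, one table is replaced by that example's contribution to the generalization gap. No replacement increases the expected supremum, so the process is a supermartingale that ends at the largest gap.

The factor $\sqrt n$ has a simple explanation. Whatever the requirement, the difference between the losses of two hypotheses is controlled by a single competing labeling. It therefore involves at most $2n$ scores, each with weight $1/n$. The majority of the corresponding $2n$ signs has correlation at least $1/(2\sqrt n)$ with each of them.

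For $n=1$, (1) is exactly the single-pair bound of Nishino et al. (2022, Theorem 6.1), including its constant.

## 6 IMPROVING GENERALIZATION BOUNDS

Let $n=1$. Write $h_c$ for $h^1_c$, and $L_{\mathcal D}(h_c)$ for its probability of error. Let $\mathcal C_0$ be the set of inputs with exactly one feasible label, and let $p_0$ be its probability. Let $\mathcal R^{\mathcal D_1}_N$ denote Rademacher complexity under the input distribution conditioned on $x\notin\mathcal C_0$. On $\mathcal C_0$, the source paper resets the score of the feasible label to a constant $M>C$. The next theorem holds with or without this convention.

**Theorem 6.1** (Theorem 6.1 of the source paper)**.** *Fix a requirement $c$, a margin $\rho>0$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$L_{\mathcal D}(h_c)\le\hat L_{S,\rho}(h_c)+\frac{4K}\rho\sum_{r=0}^{m-1}\binom mr p_0^r(1-p_0)^{m-r}\,\frac{m-r}m\,\mathcal R^{\mathcal D_1}_{m-r}(\Pi_1(\mathcal H))+\sqrt{\frac{\log\frac1\delta}{2m}},$$
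*where the sum is zero if $p_0=1$.*

Appendix B contains the proof. All hypotheses have the same loss on $\mathcal C_0$, so those inputs need no random signs.

## 7 CONCLUSION

Both margin bounds of the source paper follow from one comparison for a single example and one supermartingale. The requirement only decides which labelings compete with the true one. The comparison works for every competitor, which is why the requirement does not appear in the complexity term of (1).

## REPRODUCIBILITY STATEMENT

The appendices prove every theorem stated above. They rely on no lemma of the source paper.

## A PROOF OF THEOREM 5.1

Put $\ell_h(z):=1$ if $\mathbf y$ is infeasible, and otherwise
$$\ell_h(z):=\max_{\text{feasible }\mathbf y'\ne\mathbf y}\Phi_\rho\big(h^n(\mathbf x,\mathbf y)-h^n(\mathbf x,\mathbf y')\big),\qquad\max\emptyset:=0.$$
Then
$$L(h^n_c(\mathbf x),\mathbf y)\le\ell_h(z)\le\Phi_\rho(\rho_{h^n_c}(z)).\tag{2}$$
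The first inequality holds because a wrong prediction forces $\ell_h(z)=1$. For the second, an infeasible $\mathbf y$ has negative margin, and for a feasible $\mathbf y$ we have only discarded competitors.

For $z\sim\mathcal D^n$ and an $n\times K$ table of signs, define
$$U(h):=\mathbb E[\ell_h]-\ell_h(z),\qquad V(h):=\frac4{\rho\sqrt n}\sum_{j=1}^n\sum_{k=1}^K\sigma_{jk}\,h(x_j,k).$$

**Lemma A.1.** *For every function $A:\mathcal H\to\mathbb R$,*
$$\mathbb E\sup_{\mathcal H}(A+U)\le\mathbb E\sup_{\mathcal H}(A+V).$$

*Proof.* Split $A$ in halves and use $\sup\mathbb E\le\mathbb E\sup$ on the first half:
$$\mathbb E\sup_{\mathcal H}(A+U)\le\mathbb E_z\Big[\sup_h\big(\tfrac12A(h)+\ell_h(z)\big)+\sup_g\big(\tfrac12A(g)-\ell_g(z)\big)\Big].$$
It therefore suffices to show, for fixed $z,h,g$, that
$$\frac{A(h)+A(g)}2+\ell_h(z)-\ell_g(z)\le\mathbb E_\sigma\sup_{\mathcal H}(A+V).\tag{3}$$
If $\ell_h(z)\le\ell_g(z)$, this follows from $\mathbb E_\sigma V=0$.

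Otherwise $\mathbf y$ is feasible, and some $\mathbf y'\neq\mathbf y$ attains the maximum defining $\ell_h(z)$. In particular $K\ge2$, so we can choose a set $J\subseteq[n]\times[K]$ of size exactly $2n$ containing all $(j,y_j)$ and $(j,y'_j)$. Put $d_{jk}:=h(x_j,k)-g(x_j,k)$. Since $\mathbf y'$ also competes in $\ell_g(z)$,
$$\ell_h(z)-\ell_g(z)\le\frac1{n\rho}\Big|\sum_{j:\,y'_j\ne y_j}(d_{jy_j}-d_{jy'_j})\Big|\le\frac1{n\rho}\sum_{a\in J}|d_a|.\tag{4}$$

Choose $s_a\in\{\pm1\}$ with $s_ad_a=|d_a|$, and take the majority vote
$$\tau:=\operatorname{sgn}\sum_{a\in J}s_a\sigma_a,\qquad\operatorname{sgn}0:=0.$$
Then $\mathbb E\tau=0$, and $\mathbb E[\tau\sigma_a]=0$ for $a\notin J$. For $a\in J$, condition on the sum $T$ of the other $2n-1$ votes, which is odd. The conditional mean of $\tau s_a\sigma_a$ is $\frac12$ if $T=\pm1$ and zero otherwise. Hence $\mathbb E[\tau\sigma_a]=\beta s_a$, where
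$$\beta=\mathbb P[T=1]=\binom{2n}n4^{-n}=\frac12\prod_{j=2}^n\Big(1-\frac1{2j}\Big)\ge\frac12\prod_{j=2}^n\sqrt{1-\frac1j}=\frac1{2\sqrt n}.$$

The supremum of $A+V$ is at least the average of its values at $h$ and $g$ with weights $\frac{1+\tau}2$ and $\frac{1-\tau}2$. Thus
$$\mathbb E_\sigma\sup_{\mathcal H}(A+V)-\frac{A(h)+A(g)}2\ \ge\ \frac12\,\mathbb E_\sigma\big[\tau\,(V(h)-V(g))\big]=\frac{2\beta}{\rho\sqrt n}\sum_{a\in J}|d_a|\ \ge\ \frac1{n\rho}\sum_{a\in J}|d_a|.$$
Together with (4), this proves (3). $\square$

*Proof of Theorem 5.1.* Let $(U_t,V_t)$ be the copy of $(U,V)$ built from $z_t$ and a fresh table of signs. For $0\le i\le m$, define
$$W_i:=\mathbb E\Big[\sup_{\mathcal H}\Big(\sum_{t\le i}U_t+\sum_{t>i}V_t\Big)\ \Big|\ z_1,\dots,z_i\Big].$$
By (2), every $h\in\mathcal H$ satisfies
$$\mathbb E[L(h^n_c(\mathbf x),\mathbf y)]-\hat L_{S,\rho}(h^n_c)\le\frac{W_m}m.\tag{5}$$
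At the other end, the $mn$ inputs $x_{tj}$ are i.i.d., so taking a separate supremum for each label gives
$$\frac{W_0}m\le\frac4{m\rho\sqrt n}\sum_{k=1}^K\mathbb E\sup_h\sum_{t,j}\sigma_{tjk}\,h(x_{tj},k)\le\frac{4K\sqrt n}\rho\,\mathcal R_{mn}(\Pi_1(\mathcal H)).\tag{6}$$
We may assume that the right side is finite.

Fix $z_1,\dots,z_{i-1}$. Apply Lemma A.1 to $A=\sum_{t<i}U_t+\sum_{t>i}V_t$ with the later examples and signs held fixed, and then average over them. This gives
$$\mathbb E_{z_i}W_i\le W_{i-1}.$$
Since $0\le\ell_h\le1$, changing $z_i$ changes $W_i$ by at most one. By induction, these two facts show that every $W_i$ is finite. By Hoeffding's lemma, they also give $\mathbb E_{z_i}e^{s(W_i-W_{i-1})}\le e^{s^2/8}$ for $s>0$. Iterating over $i$ and using Markov's inequality with $s=4u$, we obtain
$$\mathbb P[W_m-W_0>mu]\le e^{ms^2/8-smu}=e^{-2mu^2}\qquad(u>0).$$
Take $u=\sqrt{\log(1/\delta)/(2m)}$ and combine with (5) and (6). $\square$

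## B PROOF OF THEOREM 6.1

*Proof.* For $x\in\mathcal C_0$, the loss $\ell_h(z)$ is zero if $y$ is feasible and one otherwise. In the latter case the margin is negative, so (2) holds whether or not the feasible score is reset to $M$.

Replace $V$ by $\mathbf 1_{x\notin\mathcal C_0}V$. Lemma A.1 remains true: on $\mathcal C_0$ we have $\ell_h(z)=\ell_g(z)$, and that case of (3) uses only $\mathbb E_\sigma V=0$. The proof of Theorem 5.1 now applies with (6) replaced by
$$\frac{W_0}m\le\frac{4K}{m\rho}\,\mathbb E\sup_{f\in\Pi_1(\mathcal H)}\sum_{t:\,x_t\notin\mathcal C_0}\sigma_tf(x_t)=\frac{4K}{\rho}\sum_{r=0}^{m-1}\binom mrp_0^r(1-p_0)^{m-r}\,\frac{m-r}m\,\mathcal R^{\mathcal D_1}_{m-r}(\Pi_1(\mathcal H)).$$
The equality follows by conditioning on the set of indices $t$ with $x_t\in\mathcal C_0$. $\square$

## C THE REMAINING THEOREMS OF THE SOURCE PAPER

These arguments are standard and independent of Appendices A and B.

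**Convexity (Theorem 5.1 of the source paper).** *Let $b_{ik}=\mathbf w_k^\top\phi(x_i)$ if $c(x_i,k)=1$, and let $b_{ik}$ be a fixed constant otherwise. The cross-entropy loss $\sum_i\big(\log\sum_ke^{b_{ik}}-b_{iy_i}\big)$ is convex in $(\mathbf w_1,\dots,\mathbf w_K)$.*

*Proof.* Each $b_{ik}$ is affine in the parameters, and $b\mapsto\log\sum_ke^{b_k}$ is convex by Hölder's inequality. $\square$

**Inference-time verification (Theorem 8.1 of the source paper).** *Let a classifier $\hat h$ have error at most $\epsilon$, and let the CV return a feasible labeling nearest to $(\hat h(x_1),\dots,\hat h(x_n))$ in Hamming distance. Its expected loss exceeds that of any predictor with feasible outputs by at most $n\epsilon$.*

*Proof.* By the union bound, $\hat h$ labels all $n$ inputs correctly with probability at least $1-n\epsilon$. On that event the CV returns a feasible labeling of least loss. Off that event the excess loss is at most one. $\square$
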